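# The Price of a Wrong Prior in Cost Sensitive Sequential Decision-Making

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crowdsourcing system that pays for each answer decides when to stop by optimizing against a prior, and that prior is rarely the true one. Experiments suggest that the mistake costs little. It has been unclear why, and whether this remains true as wrong results become more expensive.

In this paper, we determine the price of a wrong prior exactly, assuming conditionally independent answers and additive costs. Over all bounded losses, the largest regret equals the cost of simulating, from the answers, a coin whose bias is proportional to the ratio of the two priors. A second identity gives the minimax regret over a finite family of priors. When the ratio is positive and sufficiently smooth, one constant number of answers bounds the regret for every loss. For two choices, the Jeffreys design prior and a ratio bounded away from zero, such a constant exists if and only if the ratio lies in the Besov space $B^2_{1,1}$. Finally, in the crowdsourcing model of Gao et al., the strategies computed from one fixed Beta prior follow the optimal accuracy-cost curve to within a constant number of workers. This holds for every smooth difficulty density with Beta-type endpoints that favors the correct answer.

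**Categories and Subject Descriptors:** G.3 [**Probability and Statistics**]

**Keywords:** Crowdsourcing, Sequential decision-making, Prior misspecification, Bernoulli factory

## 1. INTRODUCTION

Crowdsourced questions differ in difficulty, so the number of workers assigned to a question should depend on the answers already received. Gao, Liu, Ooi, Wang and Chen [8] give the accuracy of an answer a Beta prior and compute the most profitable stopping strategy by dynamic programming. They argue that the parameters of this prior hardly matter. In their experiments, a fixed prior needs less than 2% more workers than the correct one.

This observation is hard to explain for three reasons. First, the optimal strategy has no closed form. Second, the optimal cost grows with the penalty for a wrong result. Classical asymptotics [14, 15, 23] show that the prior affects only a vanishing fraction of that cost, which leaves room for an unbounded loss. Third, consistency of the posterior does not settle the matter, because a stopping strategy deliberately ends most questions after few answers.

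We show that the price of a wrong prior can be computed without solving any stopping problem. Our contributions include:

- We prove that the largest regret caused by a wrong prior, over all bounded losses, equals a simulation cost that depends only on the two priors and the answer model (Theorem 4.1). A similar identity holds for the best compromise among finitely many priors (Theorem 4.2).
- We prove that this cost is finite for any number of choices when the ratio of the priors is positive and sufficiently smooth (Theorem 5.1). For one-parameter exponential families and smooth positive priors on a compact interval, this gives regret $O(c)$ at cost $c$ per observation, with no indifference zone.
- For two choices, we find the exact smoothness threshold under the Jeffreys prior (Theorem 5.2), and the sharp growth rate of the worst-case regret for Hölder-type classes below it (Theorem 5.3).
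- In the model of [8], under Assumption 1 on the true difficulty density, we prove that a fixed Beta prior loses only a constant number of workers at every target accuracy (Theorem 6.2). The optimal number of workers is itself unbounded.

Section 2 describes the idea, and Section 3 fixes the model. Section 4 proves the two identities. Section 5 relates them to smoothness, and Section 6 applies them to the accuracy-cost curve. Section 7 discusses related work, and Section 8 concludes.

## 2. OVERVIEW

Let a strategy be optimal for a *design prior* $\mu$, while questions really come from a *true prior* $\nu$. Suppose that some test collects answers and then accepts with probability proportional to $d\nu/d\mu$. If questions come from $\mu$, the accepted ones are distributed according to $\nu$.

The designer could have run this test first and switched to the best strategy for $\nu$ upon acceptance. An optimal strategy cannot be improved in this way. Hence the expected gain from switching is at most the cost of the test, and that cost does not involve the loss. The test is used only in the analysis.

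A separation argument shows that this bound is exact in the worst case. The remaining work is to construct cheap tests, or to show that none exist.

The model of [8] needs one more step. There the correct answer is hidden, so changing the prior also changes the effective loss. We show that this second effect is bounded after one number has been matched.

## 3. PRELIMINARIES

**Answers:** A question has an unknown parameter $\theta$. There are finitely many types of workers, each with a positive price and an answer distribution depending on $\theta$. Answers are independent given $\theta$.

**Strategy:** A strategy chooses adaptively, and possibly at random, whom to ask and when to stop. It then outputs a decision $d$ from a finite set. There is no hard budget.

**Problem and regret:** A *problem* is a finite set of decisions with bounded measurable losses $\ell_d(\theta)\ge0$. The risk $R(\theta,\tau)$ of a strategy $\tau$ is its expected payment plus its expected loss. We write

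$$R(\nu,\tau)=\int R(\theta,\tau)\,d\nu,\qquad V(\nu)=\inf_\tau R(\nu,\tau),\qquad \mathrm{Reg}(\nu,\tau)=R(\nu,\tau)-V(\nu).$$

A strategy is *$\mu$-optimal* if $\mathrm{Reg}(\mu,\tau)=0$. If losses are at most $K$, truncating a strategy after $n$ answers raises its risk by at most $K$ times the probability that it needs more. Thus $V(\nu)$ is approached by strategies of bounded length, whose risk functions are bounded.

**Test:** A test $\sigma$ is a strategy whose decisions are *accept* and *reject*. Its acceptance probability is $\psi_\sigma(\theta)$. Its expected payment under $\mu$ is $c_\mu(\sigma)$, which we require to be finite.

Tests can be mixed. If $M_i\ge0$ and $0<M=\sum_iM_i<\infty$, running $\sigma_i$ with probability $M_i/M$ gives a test $\sigma$ with

$$M\psi_\sigma=\sum_iM_i\psi_{\sigma_i},\qquad Mc_\mu(\sigma)=\sum_iM_ic_\mu(\sigma_i).\tag{1}$$

Throughout, $\nu$ has a density $\rho=d\nu/d\mu$, and $\|\cdot\|$ is the $L^1(\mu)$ norm. The letters $C$ and $c$ denote positive constants that may change between occurrences and never depend on the loss.

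## 4. THE PRICE OF A WRONG PRIOR

### 4.1 One Design Prior

**DEFINITION 4.1 (SIMULATION COST).**

$$D(\nu\|\mu)=\lim_{\varepsilon\downarrow0}\ \inf\{Mc_\mu(\sigma):\ M>0,\ \|M\psi_\sigma-\rho\|\le\varepsilon\},$$

*where $\inf\emptyset=\infty$.*

**THEOREM 4.1 (PRICE THEOREM).** *The supremum of $\mathrm{Reg}(\nu,\tau)$, over all problems and all $\mu$-optimal strategies $\tau$, equals $D(\nu\|\mu)$. It is unchanged if we allow only problems with two decisions and a unique $\mu$-optimal strategy.*

*Moreover, if $\rho=M\psi_\sigma$, then every strategy in every problem satisfies*

$$\mathrm{Reg}(\nu,\tau)\le M\big(c_\mu(\sigma)+\mathrm{Reg}(\mu,\tau)\big).$$

PROOF. *Upper bound.* Assume $R(\mu,\tau)<\infty$. Let $\tau'$ have bounded length, and put $g(\theta)=R(\theta,\tau)-R(\theta,\tau')$.

Consider the strategy that runs $\sigma$, discards its answers, and then runs $\tau'$ after acceptance or $\tau$ after rejection. By conditional independence, its risk under $\mu$ is $c_\mu(\sigma)+R(\mu,\tau)-\int\psi_\sigma g\,d\mu$. This is at least $V(\mu)$, so

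$$\int\psi_\sigma g\,d\mu\le c_\mu(\sigma)+\mathrm{Reg}(\mu,\tau).\tag{2}$$

Multiplying by $M$ and optimizing over $\tau'$ proves the last claim.

Now let $\tau$ be $\mu$-optimal and $D=D(\nu\|\mu)<\infty$. Choose $M_i\psi_{\sigma_i}\to\rho$ in $L^1(\mu)$ and almost everywhere, with $M_ic_\mu(\sigma_i)\to D$. We have $g\ge-B$ for some constant $B$. Fatou's lemma and (2) give

$$\int\rho\,(g+B)\,d\mu\le\liminf_i\int M_i\psi_{\sigma_i}(g+B)\,d\mu\le D+B.$$

Hence $R(\nu,\tau)-R(\nu,\tau')\le D$ for every such $\tau'$.

*Lower bound.* Call a bounded function $\ell$ *unprofitable* if

$$\int\ell\,\psi_\sigma\,d\mu\le c_\mu(\sigma)\quad\text{for every test }\sigma.\tag{3}$$

Given such an $\ell$, assign the loss $\ell^+$ to rejection and $\ell^-$ to acceptance. A test then has risk $\int\ell^+d\mu+c_\mu(\sigma)-\int\ell\psi_\sigma d\mu$ under $\mu$. So immediate rejection is $\mu$-optimal. Comparison with immediate acceptance shows that its regret under $\nu$ is at least $\int\ell\,d\nu$.

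Fix $t<D(\nu\|\mu)$. By (1), the pairs $(M\psi_\sigma,z)$ with $z\ge Mc_\mu(\sigma)$ form a convex cone in $L^1(\mu)\times\mathbb R$. Its closure does not contain $(\rho,t)$. By the Hahn–Banach theorem, there are a bounded $\ell$ and a real $\alpha$ such that

$$\int\ell\varphi\,d\mu\le\alpha z\ \text{ for all }(\varphi,z)\text{ in the cone},\qquad\int\ell\,d\nu>\alpha t.$$

Since $z$ can be increased freely, $\alpha\ge0$. If $\alpha>0$, divide $\ell$ by $\alpha$. If $\alpha=0$, multiply $\ell$ by a large constant. In both cases we obtain an unprofitable $\ell$ with $\int\ell\,d\nu>t$.

Finally, replace $\ell$ by $(1-\eta)\ell-\eta$ for a small $\eta>0$. The last inequality persists, and (3) becomes strict for every test other than immediate rejection. □

**Example.** Let answers be binary with unit price, and let $\theta$ be the probability of the answer 1. Take $\mu=\mathrm{Beta}(6,2)$ and $\nu=\mathrm{Beta}(8,2)$, so that $\rho=\frac{12}7\theta^2$. The test that accepts when the first two answers are 1, and rejects at the first 0, has expected cost $7/4$. The wrong prior therefore costs at most three answers, whatever the decision and however large the loss.

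### 4.2 A Family of Priors

A designer who knows that the prior may be wrong could hedge. The value of hedging also has an exact description.

Let $\nu_1,\dots,\nu_r$ be priors. For a probability vector $\lambda$, put

$$\mu_\lambda=\sum_i\lambda_i\nu_i,\qquad q_i=\frac{d(\lambda_i\nu_i)}{d\mu_\lambda}.$$

Thus $q_i(\theta)$ is the probability that $\theta$ came from $\nu_i$. A *selector* is a strategy that outputs an index $i$, with probability $\psi_i(\theta)$. Let $D^*(\lambda)$ be the limit, as $\varepsilon\downarrow0$, of the infimum of the expected payment under $\mu_\lambda$ over selectors with $\sum_i\|\psi_i-q_i\|_{L^1(\mu_\lambda)}\le\varepsilon$.

**THEOREM 4.2.**

$$\sup_{\text{problems}}\ \inf_\tau\ \max_i\ \mathrm{Reg}(\nu_i,\tau)=\sup_\lambda D^*(\lambda).$$

PROOF. Fix a problem. By truncation we may restrict to strategies of bounded length. Their regret vectors form a convex subset of $\mathbb R^r$, so the minimax theorem gives

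$$\inf_\tau\max_i\mathrm{Reg}(\nu_i,\tau)=\sup_\lambda\Gamma(\lambda),\qquad\Gamma(\lambda)=V(\mu_\lambda)-\sum_i\lambda_iV(\nu_i).$$

It suffices to show that the supremum of $\Gamma(\lambda)$ over problems is $D^*(\lambda)$.

Let $\tau_1,\dots,\tau_r$ have bounded length. Run a selector, and run $\tau_i$ if it outputs $i$. Letting $\psi_i\to q_i$ gives

$$V(\mu_\lambda)\le D^*(\lambda)+\sum_i\lambda_iR(\nu_i,\tau_i).$$

Hence $\Gamma(\lambda)\le D^*(\lambda)$.

Conversely, fix $t<D^*(\lambda)$. Consider the convex set of pairs $(\psi,z)$ in which $z$ is at least the cost of a selector with output probabilities $\psi$. Separate $(q,t)$ strictly from its closure. The coefficient of $z$ is nonnegative, and rescaling as before gives bounded $\ell_1,\dots,\ell_r$ such that every selector $\sigma$ satisfies

$$c_{\mu_\lambda}(\sigma)+\sum_i\int\ell_i\psi_i\,d\mu_\lambda\ \ge\ t+\sum_i\lambda_i\int\ell_i\,d\nu_i.$$

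Adding a common constant makes the $\ell_i$ nonnegative and preserves this inequality. In the problem with these losses, the infimum of the left side is $V(\mu_\lambda)$. Also $V(\nu_i)\le\int\ell_i\,d\nu_i$. Thus $\Gamma(\lambda)\ge t$. □

## 5. SMOOTH AND ROUGH PRIORS

In this section, answers have unit price and take $k$ values. The parameter $\theta$ is their distribution, a point of the simplex.

### 5.1 Any Number of Choices

Call a function *simulable* if it equals $M\psi_\sigma$, $\mu$-almost everywhere, for a test $\sigma$. Simulable functions are bounded. They are closed under sums, by (1), and under products, by running two tests in turn. If $\rho$ is simulable, then $D(\nu\|\mu)<\infty$.

A *signed representation* of $F$ is a series $F=\sum_ia_i\psi_{\sigma_i}$ in which each test has bounded length. Its *mass* is $\sum_i|a_i|$, and its *cost* is $\sum_i|a_i|c_\mu(\sigma_i)$.

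If $Z$ is a function of $n$ answers and $|Z|\le z$, then $\mathbb E_\theta Z$ has a signed representation of mass $2z$ and cost $2zn$. Indeed, use the two tests that accept with probabilities $Z^+/z$ and $Z^-/z$.

**LEMMA 5.1.** *Let $F$ be strictly positive on the simplex and have a signed representation of finite mass. The coefficients can be made nonnegative by replacing finitely many terms with finitely many others, and exchanging accept and reject in some of the remaining terms. In particular, $F$ is simulable if the cost is finite.*

PROOF. Each $\psi_{\sigma_i}$ is a polynomial, so $F$ is continuous. Choose $I$ with $\sum_{i>I}|a_i|<\min F$. For $i>I$, put $\psi_i'=\psi_{\sigma_i}$ if $a_i\ge0$, and $\psi_i'=1-\psi_{\sigma_i}$ otherwise. Then

$$P=F-\sum_{i>I}|a_i|\psi'_i$$

is a polynomial, and it is strictly positive on the simplex. By Pólya's theorem [22], such a polynomial is a nonnegative combination of monomials in $\theta_1,\dots,\theta_k$. Each monomial is the probability of one fixed sequence of answers, so it is the acceptance probability of a test. □

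**THEOREM 5.1.** *Let $\gamma>2+(k-1)/2$ be an integer. Every strictly positive function $\rho$ on the simplex that extends to a $C^\gamma$ function on a neighborhood of it is simulable, for every $\mu$.*

PROOF. Extend $\rho$ to a $2\pi$-periodic $C^\gamma$ function of $\theta_1,\dots,\theta_{k-1}$. Write $\rho=\sum_\xi\hat\rho_\xi e^{\mathrm i\xi\cdot\theta}$, with $\xi_k=0$. The Cauchy–Schwarz inequality and Parseval's identity give $\sum_\xi|\hat\rho_\xi|(1+|\xi|^2)<\infty$.

Put $\omega=1+|\xi|^2$, and let $Y_1,Y_2,\dots$ be the answers. We use the Poisson estimator (see [3]):

$$e^{\mathrm i\xi\cdot\theta}=\sum_{n\ge0}\frac{e^{-\omega}\omega^n}{n!}\ \mathbb E_\theta\prod_{t=1}^n\Big(1+\frac{\mathrm i\xi_{Y_t}}\omega\Big).$$

Each factor has modulus at most $1+1/\omega$. Hence the real part of $\hat\rho_\xi e^{\mathrm i\xi\cdot\theta}$ has a signed representation of mass at most $2e|\hat\rho_\xi|$ and cost at most $2e(\omega+1)|\hat\rho_\xi|$. Sum over $\xi$ and apply Lemma 5.1. □

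For $k=2$, this also follows from [10], and $\gamma=3$ suffices.

**COROLLARY 5.1.** *Consider a nondegenerate one-parameter exponential family with price $c$ per observation. Let $\mu$ and $\nu$ have positive $C^3$ densities on the same compact interval, interior to the natural parameter space. In every problem, every $\mu$-optimal strategy has regret at most $Cc$ under $\nu$. The constant $C$ depends only on the family and the priors.*

PROOF. Threshold the sufficient statistic to obtain a nontrivial binary answer. Its success probability is an analytic function of the parameter. The derivative is the covariance of the statistic with this indicator, so it is positive. Thus $\rho$ is a positive $C^3$ function of the success probability, and it extends to such a function on $[0,1]$. Apply Theorems 5.1 and 4.1. □

### 5.2 The Threshold for Two Choices

Let $k=2$, and let $\theta\in[0,1]$ be the probability of the answer 1. In this subsection, $\mu$ is the Jeffreys prior $\mathrm{Beta}(\frac12,\frac12)$.

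Write $\theta=\sin^2(u/2)$. Then $u$ is uniform on $[0,\pi]$, and polynomials in $\theta$ are the even trigonometric polynomials in $u$ of the same degree. Derivatives below are taken in $u$. Let $E_m(\rho)$ be the $L^1(\mu)$ distance from $\rho$ to the polynomials of degree less than $m$.

We use two classical inequalities [7]. Jackson's inequality gives $E_m(F)\le Cm^{-3}\|F'''\|$. Bernstein's inequality gives $\|G''\|_p\le m^2\|G\|_p$ for polynomials $G$ of degree less than $m$ and $p\in\{1,\infty\}$.

**THEOREM 5.2 (THRESHOLD THEOREM).** *Let $\mu$ be the Jeffreys prior.*

*(1) For every $K\ge1$, there is a problem with losses in $[0,K]$ in which a $\mu$-optimal strategy has*

$$\mathrm{Reg}(\nu,\tau)\ge c\sum_{m\le\sqrt K}mE_m(\rho),$$

*where $c$ is an absolute constant.*

*(2) If $\rho$ is bounded away from zero, then $D(\nu\|\mu)<\infty$ if and only if $\sum_mmE_m(\rho)<\infty$.*

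The series converges exactly when $\rho$, as an even periodic function of $u$, belongs to $B^2_{1,1}$ [7]. We first prove three lemmas. Let $S_n$ be the number of ones among the first $n$ answers, and define $u_n\in[0,\pi]$ by $\sin^2(u_n/2)=S_n/n$. We will use the moment formula

$$\int\theta^p(1-\theta)^q\,d\mu=\frac{\Gamma(p+\frac12)\Gamma(q+\frac12)}{\pi\,(p+q)!}.\tag{4}$$

**LEMMA 5.2.** *If $\Lambda=\theta^p(1-\theta)^q$ for integers $p,q\ge0$ with $n=p+q\ge1$, then $\|\Lambda'''\|\le Cn^{3/2}\|\Lambda\|$.*

PROOF. For real $y$, put $\eta=\sinh^2(y/2)$. Then

$$|\Lambda(u+\mathrm iy)|=(\theta+\eta)^p(1-\theta+\eta)^q.$$

By (4), lowering a positive exponent $p$ by one multiplies the moment by at most $2n/p$, and likewise for $q$. Expanding both binomials gives

$$\|\Lambda(\cdot+\mathrm iy)\|\le\sum_{i,j\ge0}\frac{(2n\eta)^{i+j}}{i!\,j!}\|\Lambda\|=e^{4n\eta}\|\Lambda\|.$$

For $|y|\le n^{-1/2}$, this is at most $e^2\|\Lambda\|$. Apply Cauchy's formula on circles of radius $n^{-1/2}$, and use translation invariance of the norm over a period. □

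**LEMMA 5.3.** *Let $Q$ be a polynomial of degree less than $m$, and let $n=5m^2$. There is a polynomial $G$, with $\|G\|_p\le2\|Q\|_p$ for $p\in\{1,\infty\}$, such that*

$$Q(\theta)=\mathbb E_\theta Z(S_n),\qquad Z(j)=\mathbb E_\mu[G\mid S_n=j].$$

PROOF. Let $T_nG(\theta)=\mathbb E_\theta Z(S_n)$. By (4), the kernel of $T_n$ with respect to $\mu$ is

$$\frac{4^n}{\binom{2n}n}\sum_j\binom{2n}{2j}(\theta\theta')^j\big((1-\theta)(1-\theta')\big)^{n-j}=\frac{\Phi_n(u-u')+\Phi_n(u+u')}2,$$

where $\Phi_n(v)=4^n\binom{2n}n^{-1}\cos^{2n}(v/2)$. So $T_n$ is convolution with the even probability kernel $\Phi_n$, and it preserves the polynomials of degree less than $m$.

Since $v^2\le\pi^2\sin^2(v/2)$ on $[-\pi,\pi]$, the second moment of the kernel is at most $\pi^2/(2n+2)\le5/n$. Taylor's formula and Bernstein's inequality give

$$\|G-T_nG\|_p\le\frac5{2n}\|G''\|_p\le\frac12\|G\|_p.$$

Hence $T_n$ is invertible on these polynomials, and its inverse has norm at most 2. □

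The next lemma evaluates a function of $n$ answers while paying for only $O(\sqrt n)$ of them on average. It corrects for early stopping by counting paths, as in [9].

**LEMMA 5.4.** *Let $v\in[0,\pi]$, and let $z(S_n)\in[0,1]$ vanish unless $|u_n-v|\le n^{-1/2}$. Algorithm 1 accepts with probability $\frac12\mathbb E_\theta z(S_n)$ and has expected cost $O(\sqrt n)$ under $\mu$.*

> **Algorithm 1: Corridor Test**
>
> 1. Collect answers one at a time, up to $n$.
> 2. At each power of two $t<n$, reject if $|u_t-v|>r_t$, where $r_t=12n^{1/4}t^{-3/4}$.
> 3. At time $n$, reject if $z(S_n)=0$. Otherwise accept with probability $z(S_n)/(2\alpha_{S_n})$. Here $\alpha_j$ is the fraction of sequences with $j$ ones that survive step 2.

PROOF. The squared Hellinger distance is at most the chi-square divergence, so

$$\frac{2(u-u')^2}{\pi^2}\le2-2\cos\frac{u-u'}2\le\frac{(\theta-\theta')^2}{\theta'(1-\theta')}.$$

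The variance bound for sampling with or without replacement then gives

$$\mathbb E_\theta(u_t-u)^2\le5/t,\qquad\mathbb E\big[(u_t-u_n)^2\mid S_n\big]\le5/t.\tag{5}$$

Condition on $S_n=j$ with $z(j)>0$. Rejection at time $t$ requires $|u_t-u_n|>r_t/2$. By (5), this has probability at most $\frac{20}{144}\sqrt{t/n}$. These bounds sum to less than $1/2$ over the powers of two below $n$. Thus $\alpha_j\ge1/2$, and step 3 is well defined. Given $S_n$, all orders of the answers are equally likely for every $\theta$. This proves the formula for the acceptance probability.

By (5) and Markov's inequality,

$$\mathbb P_\mu(|u_t-v|\le r_t)\le\int\min\Big\{1,\frac5{t(|u-v|-r_t)_+^2}\Big\}d\mu\le Cr_t.$$

After passing the check at time $t$, the test takes at most $t$ answers before it next checks or stops. Its expected cost is at most $1+C\sum_ttr_t\le C\sqrt n$. □

PROOF OF THEOREM 5.2. (1) By duality, choose $s_j$ with $|s_j|\le1$, orthogonal to the polynomials of degree less than $2^j$, and with $\int s_j\rho\,d\mu=E_{2^j}(\rho)$. Put

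$$\ell=c\sum_{0\le j\le\log_4K}4^js_j.$$

A history of $n\ge1$ answers has a likelihood $\Lambda$ as in Lemma 5.2. The posterior mean of $s_j$ is $\int s_j\Lambda\,d\mu/\|\Lambda\|$. By orthogonality, Jackson's inequality and Lemma 5.2, its modulus is at most $\min\{1,Cn^{3/2}8^{-j}\}$. Moreover,

$$\sum_{j\ge0}4^j\min\{1,Cn^{3/2}8^{-j}\}\le C'n.$$

For small $c$, we therefore have $|\ell|\le K$, and the posterior mean of $\ell$ after $n$ answers is at most $n$. This also holds for $n=0$, because each $s_j$ has mean zero. Conditioning on the history at which a test stops proves (3).

So $\ell$ is unprofitable. The construction following (3) gives regret at least

$$\int\ell\,d\nu=c\sum_{j\le\log_4K}4^jE_{2^j}(\rho)\ge\frac c2\sum_{m\le\sqrt K}mE_m(\rho).$$

(2) Necessity follows from (1) and Theorem 4.1. For sufficiency, we claim that every polynomial $Q$ of degree less than $m$ has a signed representation with

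$$\text{mass}\le Cm\|Q\|,\qquad\text{cost}\le Cm^2\|Q\|.\tag{6}$$

Take $n$, $G$ and $Z$ from Lemma 5.3. Stirling's formula and (4) give $\mathbb P_{j/n}(S_n=j)\le C\sqrt n\,\mathbb P_\mu(S_n=j)$. Also

$$\mathrm{KL}(S_n/n\,\|\,\theta)\ge-2\log\cos\frac{u_n-u}2\ge\frac{(u_n-u)^2}4.$$

By Bayes' formula,

$$|Z(S_n)|\le C\sqrt n\int|G(u)|\,e^{-n(u_n-u)^2/4}\,d\mu.$$

Partition $[0,\pi]$ into $\lceil\pi\sqrt n\rceil$ equal intervals $W$. Let $z_W$ be the maximum of $|Z|$ over the counts with $u_n\in W$, or zero if there are none. The last bound gives $\sum_Wz_W\le C\sqrt n\|G\|$.

Whenever $z_W>0$, apply Lemma 5.4 to $Z^+/z_W$ and $Z^-/z_W$, restricted to $W$. We obtain

$$Q=\sum_W2z_W(\psi_W^+-\psi_W^-),$$

where each test costs $O(\sqrt n)$. This proves (6).

Now let $P_j$ be a best $L^1$ approximation to $\rho$ of degree less than $2^j$. Then $\|P_j-P_{j-1}\|\le2E_{2^{j-1}}(\rho)$. By (6) and the convergence of $\sum_mmE_m(\rho)$, the series $P_0+\sum_{j\ge1}(P_j-P_{j-1})$ has a signed representation of finite mass and finite cost. Its sum is a continuous version of $\rho$, and is therefore strictly positive. Lemma 5.1 completes the proof. □

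Testing against a cosine of frequency $m$ or $m+1$ gives two examples. If $\rho\propto1+|\theta-\frac12|$, then $E_m\ge c/m^2$, so a single kink can cost order $\log K$ answers. If $\rho$ takes two different constant values on the two halves of $[0,1]$, then $E_m\ge c/m$, so a jump can cost order $\sqrt K$.

### 5.3 Growth Below the Threshold

**THEOREM 5.3.** *Let $\mu$ be any prior on $[0,1]$, and let $0<\beta<2$. Suppose that $\rho$ is strictly positive on $[0,1]$ and is within uniform distance $O(m^{-\beta})$ of the polynomials of degree less than $m$. In every problem with losses in $[0,K]$, $K\ge1$, every $\mu$-optimal strategy has regret at most $CK^{1-\beta/2}$ under $\nu$. For each $\beta$, some such pair of priors attains this order.*

By Jackson's theorem, the approximation hypothesis holds for Hölder functions of order $\beta$.

PROOF. Expand $\rho$ as above, using best uniform approximations. By Lemma 5.3, level $j$ has a signed representation of mass $O(2^{-\beta j})$ whose tests use $O(4^j)$ answers.

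Apply Lemma 5.1, and drop the terms it did not replace at levels $j>\log_4K$. By (1), we obtain a test with

$$Mc_\mu(\sigma)\le CK^{1-\beta/2},\qquad\|\rho-M\psi_\sigma\|_\infty\le CK^{-\beta/2}.$$

Let $\tau$ be $\mu$-optimal, and let $\tau'$ have bounded length with $R(\nu,\tau')\le V(\nu)+1\le K+1$. With $g$ as in (2), we have $\|g\|\le K+(K+1)/\min\rho$. Hence

$$\int g\,d\nu\le Mc_\mu(\sigma)+\|\rho-M\psi_\sigma\|_\infty\|g\|\le CK^{1-\beta/2}.$$

For sharpness, take the Jeffreys prior and $\rho=1+\eta\sum_{j\ge0}2^{-\beta j}\cos(2^ju)$ with small $\eta>0$. Then $E_{2^j}(\rho)\ge\eta2^{-\beta j}/2$, and Theorem 5.2(1) applies. □

## 6. ACCURACY-COST RELATIONSHIP

### 6.1 Model with a Hidden Correct Answer

We now turn to the model of [8]. The correct answer $T\in\{-1,1\}$ is uniform. An independent accuracy $A$ has density $\pi$, and each worker independently reports $T$ with probability $A$.

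Answers have unit price, and a wrong result costs $L$. Write $N(\tau)$ for the expected number of answers and $\mathrm{err}(\tau)$ for the probability of a wrong result. Maximizing profit amounts to minimizing $N(\tau)+L\,\mathrm{err}(\tau)$. An optimal strategy exists by standard optimal stopping theory [6].

**ASSUMPTION 1.** *The true density is $\pi(p)=p^{a-1}(1-p)^{b-1}h(p)$, where $a,b\ge1$ and $h$ is positive and $C^3$ on $[0,1]$. Moreover, $\pi(p)\ge\pi(1-p)$ for $p\ge\frac12$, and $\pi'(\frac12)>0$.*

The last two conditions say that workers favor the correct answer. They still allow questions on which most workers are wrong.

The design prior is $\mathrm{Beta}(a_0,b_0)$, with integers $a_0>b_0\ge1$ and $b_0\le\min\{a,b\}$. Thus $\mathrm{Beta}(2,1)$ is always allowed, and the choice $\mathrm{Beta}(6,2)$ of [8] is allowed when $a,b\ge2$. Let $\tau_L$ be any optimal strategy for the design prior and loss $L$. Both $N$ and $\mathrm{err}$ are evaluated under the true density.

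Let $\theta$ be the probability of the answer 1, and put $x=2\theta-1$. The density of $x$ and the conditional mean of $T$ are

$$f(x)=\frac{\pi(\theta)+\pi(1-\theta)}4,\qquad w(x)=\frac{\pi(\theta)-\pi(1-\theta)}{\pi(\theta)+\pi(1-\theta)}.$$

Let $e_\tau(x)$ be the probability, given $x$, that the result differs from the sign of $x$. The answers are independent of $T$ given $x$, so

$$\mathrm{err}(\tau)=e_\infty+\int|w|\,e_\tau f\,dx,\qquad e_\infty=\int\frac{1-|w|}2f\,dx.\tag{7}$$

The function $w$ is odd, bounded, and $C^3$ near zero. Therefore

$$w(x)=\kappa x+O(|x|^3),\qquad\kappa=\frac{\pi'(1/2)}{2\pi(1/2)}>0.\tag{8}$$

For the design prior we write $f_0$ and $w_0$. The slope of $w_0$ at zero is $a_0-b_0$.

### 6.2 Profit

Theorem 4.1 handles the change from $f_0$ to $f$. The next lemma handles the change from $w_0$ to $w$.

**LEMMA 6.1.** *If $\pi$ satisfies Assumption 1 and $\tau$ is optimal for $\pi$ and $L$, then $L\int|x|^3e_\tau f\,dx\le C$, where $C$ depends only on $\pi$.*

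PROOF. Suppose that $\tau$ stops with $m$ answers for one choice and $l\le m$ for the other. Put

$$s=m-l,\qquad t=1+m+l+s^2,\qquad H=\int_{-1}^1(1+x)^m(1-x)^lf\,dx.$$

Since $w\ge0$ on $[0,1]$ and $w>0$ just to the right of zero, an optimal strategy returns the majority. At a tie, the two choices are symmetric. By (7), its posterior excess loss is $LI(m,l)/H$, where

$$I(m,l)=\int_0^1w(x)f(x)(1-x^2)^l(1-x)^s\,dx.$$

For $x\le1/(4\sqrt t)$, we have $(1-x^2)^l(1-x)^s\ge1/2$. Together with (8) and $f(0)>0$, this gives $I(m,l)\ge c_1/t$.

At any status $(m',l')$ with $n'\ge1$ answers, the inequality $1-x\le\sqrt{1-x^2}$ gives

$$I(m',l')\le C\int_0^1x(1-x^2)^{n'/2}dx\le C_1/n'.$$

Consider taking $n''=\lceil2C_1t/c_1\rceil$ more answers and returning the overall majority. A continuation whose final normalizer is $H'$ has conditional probability $2^{-n''}H'/H$. The expected excess loss is therefore $L/H$ times an average of values of $I$, and it is at most $Lc_1/(2tH)$.

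This saves at least $Lc_1/(2tH)$ at a price of $n''$. Since stopping is optimal, $L/H\le Ct^2$.

Finally, the posterior mean of $L|x|^3\mathbf 1\{\text{result}\ne\operatorname{sign}x\}$ is at most

$$\frac{CL}H\int_0^1x^3e^{-lx^2-sx}dx\le\frac{CL}{H\max\{1,l,s^2\}^2}\le C,$$

because $t\le5\max\{1,l,s^2\}$. Averaging over the stopping histories proves the lemma. □

**THEOREM 6.1.** *Under Assumption 1 and the conditions on $(a_0,b_0)$ above, there is a constant $C$ such that for every $L>0$, with $L'=L\kappa/(a_0-b_0)$,*

$$N(\tau_{L'})+L\,\mathrm{err}(\tau_{L'})\le\inf_\tau\{N(\tau)+L\,\mathrm{err}(\tau)\}+C.$$

PROOF. The ratio $f/f_0$ is proportional to

$$\frac{\theta^{a-b_0}(1-\theta)^{b-b_0}h(\theta)+\theta^{b-b_0}(1-\theta)^{a-b_0}h(1-\theta)}{\theta^{a_0-b_0}+(1-\theta)^{a_0-b_0}}.$$

We show that it is simulable under $f_0$. The functions $h(\theta)$ and $h(1-\theta)$, divided by the denominator, are simulable by Theorem 5.1. Nonnegative integer powers of $\theta$ and $1-\theta$ are clearly simulable.

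For $0<\alpha<1$, use the following known test [18]. At step $t$, take an answer and accept if it is 1. Otherwise, reject with probability $\alpha/t$. The expected length is

$$\sum_{t\ge1}(1-\theta)^{t-1}\prod_{i<t}(1-\alpha/i)=\theta^{\alpha-1},$$

and the acceptance probability is $\theta^\alpha$. The length is integrable because $f_0$ is bounded. The same holds for $(1-\theta)^\alpha$.

By closure under sums and products, $f/f_0$ is simulable. In particular, $f\le Mf_0$ for some $M$, and the simulation cost $D$ is finite.

Define

$$\mathcal R(\tau)=N(\tau)+L\int|w|e_\tau f\,dx,\qquad\mathcal R'(\tau)=N(\tau)+L'\int|w_0|e_\tau f\,dx.$$

Let $\tau^*$ minimize $\mathcal R$. The strategy $\tau_{L'}$ is optimal under $f_0$ for the loss $L'|w_0(x)|\mathbf 1\{d\ne\operatorname{sign}x\}$. Theorem 4.1 therefore gives

$$\mathcal R'(\tau_{L'})\le\mathcal R'(\tau^*)+D.$$

By (8) and the choice of $L'$, every strategy of finite expected length satisfies

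$$|\mathcal R(\tau)-\mathcal R'(\tau)|\le CL\int|x|^3e_\tau f\,dx.$$

For $\tau^*$, the right side is bounded by Lemma 6.1. For $\tau_{L'}$, it is bounded by $f\le Mf_0$ and the same lemma applied to the design prior. Hence $\mathcal R(\tau_{L'})\le\mathcal R(\tau^*)+C$, and (7) completes the proof. □

Thus, to maximize profit within a constant, one needs to know a single number about the difficulty distribution, namely $\kappa$.

### 6.3 The Whole Curve

Changing $\kappa$ only relabels the family $\{\tau_L\}$, so the family itself requires no knowledge of $\pi$. Let $N^*(\varepsilon)$ be the infimum of $N(\tau)$ over all strategies with $\mathrm{err}(\tau)\le\varepsilon$.

**THEOREM 6.2 (UNIVERSAL CURVE).** *Under the hypotheses of Theorem 6.1, there is a constant $C$ with the following property. For every $\varepsilon\in(e_\infty,\frac12)$, some mixture of two strategies from $\{\tau_L\}$ has error at most $\varepsilon$ and uses at most $N^*(\varepsilon)+C$ answers in expectation. In contrast, $N^*(\varepsilon)\ge c(\varepsilon-e_\infty)^{-1/2}$ for all $\varepsilon$ close enough to $e_\infty$.*

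PROOF. Let $(N_L,e_L)$ be the cost and error of $\tau_{L'}$. For small $L$, this strategy stops at once, so $e_L=1/2$. The error of a fixed-size majority vote tends to $e_\infty$ as its size grows. Theorem 6.1 then implies that $e_L\to e_\infty$ as $L\to\infty$.

By considering $\inf\{L:e_L\le\varepsilon\}$, choose $L_1<L_2\le L_1+1$ with $e_{L_1}>\varepsilon\ge e_{L_2}$. Mix the two strategies so that the error is exactly $\varepsilon$. Theorem 6.1 gives

$$N_{L_i}\le N^*(\varepsilon)+L_i(\varepsilon-e_{L_i})+C.$$

Under the mixture, $\varepsilon-e_{L_i}$ has mean zero. So the middle term has mean at most $L_2-L_1\le1$. This proves the first claim.

For the second, let $y$ be small and $x\in[y,2y]$. Wald's identity and Pinsker's inequality give

$$e_\tau(x)+e_\tau(-x)\ge1-Cy\sqrt{N_x},$$

where $N_x$ is the expected number of answers given $x$. Thus either $N_x\ge c/y^2$ or $e_\tau(x)+e_\tau(-x)\ge1/2$.

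Integrating over $x$ and using (8) gives $\mathcal R(\tau)\ge cy\min\{y^{-2},Ly\}$. For large $L$, take $y=L^{-1/3}$. Then

$$N^*(\varepsilon)\ge cL^{1/3}-L(\varepsilon-e_\infty).$$

Choosing $L=\big(c/(2(\varepsilon-e_\infty))\big)^{3/2}$ completes the proof. □

The point of the curve that meets a given target still depends on $\pi$. The constant also depends on $\pi$, and we do not derive the numerical figure of 2% reported in [8].

## 7. RELATED WORK

Sequential collection of crowd answers has been studied with known error rates [21], with unknown gaps between choices [1], and with heterogeneous tasks and workers [13]. Huang et al. [11] study Bayesian stopping for repeated answers of a language model. The model of Section 6, and the empirical claim that motivated this paper, are due to Gao et al. [8].

In sequential analysis, Schwarz [23] and Kiefer and Sacks [14] showed that, under their hypotheses, first-order optimality depends on the prior only through its support. Lorden [17] obtained excess risk $O(c)$ for tests built from the given prior, with separated hypotheses. Chernoff [5] studied the normal problem without an indifference zone. Lai [15] gave explicit tests that are first-order Bayes for a large class of priors, also without an indifference zone. Corollary 5.1 gives an additive $O(c)$ guarantee under a wrong prior and for every bounded loss, although its strategy is a Bayes rule rather than an explicit formula.

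For Thompson sampling and related algorithms, Simchowitz et al. [24] bound the effect of a wrong prior by the total variation distance times the square of the horizon. Bastani et al. [2] use initial observations to align the posteriors of two Gaussian priors. This is related in spirit to our preliminary test.

Simulating a coin of bias $F(\theta)$ from a coin of bias $\theta$ is the Bernoulli factory problem [12, 20]. Holtz, Nazarov and Peres [10] characterized polynomial tails of the running time by Hölder smoothness. They also suggested that Besov spaces govern finite moments. Theorem 5.2 concerns the cost averaged over a prior, and it does not settle their question for individual values of $\theta$.

Our separation arguments follow the randomization criteria of Blackwell [4] and Le Cam [16], and Theorem 4.2 is analogous to the redundancy-capacity theorem [19]. To our knowledge, the identification of regret under a wrong prior with the cost of a Bernoulli factory is new, as are the resulting threshold and the universal accuracy-cost curve.

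## 8. CONCLUSION

With conditionally independent answers and additive costs, the worst-case price of a wrong prior is exactly the cost of simulating the ratio of the priors. Positive, sufficiently smooth ratios cost a bounded number of answers at any stakes. For two choices under the Jeffreys prior, the threshold lies at two derivatives in the $B^2_{1,1}$ sense. Under Assumption 1, one family of Beta strategies is within a constant number of workers of the entire optimal accuracy-cost curve.

The lower bounds of Section 5 are worst cases over losses, and a particular loss may tolerate rougher priors. Hard budgets are also not covered, because they may forbid the preliminary test.
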